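# Optimal Dimensionality Reduction for Polynomial Kernels in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Meister, Sarlos and Woodruff (NeurIPS 2019) gave an oblivious linear sketch for tensor products of $q=O(1)$ vectors in $\mathbb R^n$ that has distortion $1\pm\epsilon$ with probability $1-\delta$. It has $\Theta(\epsilon^{-2}\log(1/(\epsilon\delta))+\epsilon^{-1}\log^q(1/(\epsilon\delta)))$ rows, and it spends that many operations on each non-zero entry of the factors. Later sketches are faster on dense factors, but their running times are still at least quadratic in $\log(1/\delta)$.

We construct oblivious linear sketches with the optimal number of rows, $m=O(\epsilon^{-2}\log(1/\delta))$, where the constant does not depend on $q$. For constant $q$ and factors with $b$-bit entries, the sketch is computed exactly in $\tilde O(b(n+m))$ bit operations. A variant for sparse factors takes $\tilde O(b(\epsilon^{-1}\sum_i\mathrm{nnz}(x^i)+m)\log^2 n)$. The algorithms use lookup tables, built once in time $\delta^{-o(1)}\mathrm{poly}(n,m)$. In particular, any $N$ tensor products can be embedded into $O(\epsilon^{-2}\log N)$ dimensions in expected time $\tilde O(b(n+m))$ per point, with all preprocessing included.

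We also show that every sketch whose rows are rank-one tensors needs $\Omega(\epsilon^{-1}\log^q(1/\delta))$ rows, whatever the joint distribution of the rows.

## 1 Introduction

A sketch replaces long vectors by short ones with nearly the same geometry. For the degree-$q$ polynomial kernel the long vectors are tensor powers $y^{\otimes q}\in\mathbb R^{n^q}$, which are too large to write down. More generally, we are given factors $x^1,\dots,x^q\in\mathbb R^n$ and want to compute $Sx$ for $x=x^1\otimes\cdots\otimes x^q$. The random matrix $S$ is chosen without seeing the data. It must preserve the norm of every fixed vector in $\mathbb R^{n^q}$, since a difference of tensor products is usually not a tensor product.

Write $L=\log_2(1/\delta)$ and $z=\sum_i\mathrm{nnz}(x^i)$. A dense Johnson–Lindenstrauss matrix has $O(\epsilon^{-2}L)$ rows, which is optimal [13, 14], but it makes no use of the tensor structure. TensorSketch [20, 21] takes time nearly linear in $z$ and in its number of rows, but its guarantee requires $\Theta(\epsilon^{-2}/\delta)$ rows. Meister, Sarlos and Woodruff [19] asked whether the two advantages can be combined. By reanalyzing the sketch of Kar and Karnick [16], they obtained the bounds quoted in the abstract.

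Ahle and Knudsen [2] and Ahle et al. [1] showed that the Kar–Karnick sketch needs $\Theta(\epsilon^{-2}L+\epsilon^{-1}L^q)$ rows for constant $q$. They also introduced a recursive sketch whose size and running time are cubic in $L$ for every $q$. Bamberger, Krahmer and Ward [6] improved its basic step from cubic to quadratic. One can follow any of these sketches by a further Johnson–Lindenstrauss map to reach the optimal dimension, but the larger intermediate sketch must still be computed. Recent work treats subspace embeddings [7], tensor-train sketches for large $q$ [8, 9], and rows with sparse factors [11]. To our knowledge, no earlier sketch has optimal dimension and running time nearly linear in $n+m$, even for $q=2$ and constant $\epsilon$.

### 1.1 Our Contributions

#### 1.1.1 Optimal Dimension in Nearly Linear Time

Theorem 2.1 gives such a sketch. The table compares it with earlier results for constant $q$. The last column omits the bit length $b$ of the entries, which all methods pay. The table also omits factors polylogarithmic in $n$, $b$, $L$ and $1/\epsilon$, although our row counts contain no such factors.

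| Sketch | Rows | Time per tensor product |
|---|---|---|
| TensorSketch [20, 21] | $\epsilon^{-2}/\delta$ | $z+\epsilon^{-2}/\delta$ |
| Meister et al. [19] | $\epsilon^{-2}L+\epsilon^{-1}L^q$ | $(\epsilon^{-2}L+\epsilon^{-1}L^q)\,z$ |
| Recursive sketch [1, 2] | $\epsilon^{-2}L^3$ | $n+\epsilon^{-2}L^3$ |
| Recursive sketch with [6] | $\epsilon^{-2}L^2$ | $n+\epsilon^{-2}L^2$ |
| Theorem 2.1(a) | $O(\epsilon^{-2}L)$ | $n+\epsilon^{-2}L$ |
| Theorem 2.1(c) | $O(\epsilon^{-2}L)$ | $\epsilon^{-1}z+\epsilon^{-2}L$ |

For constant $\epsilon$, the last line has the dimension of a dense Johnson–Lindenstrauss matrix and, like TensorSketch, takes time nearly linear in $z+m$. Part (b) of the theorem is designed for the regime $\delta=1/\mathrm{poly}(n)$ emphasized in [19], where factors of $\log n$ matter.

Our running times differ from the earlier ones in two respects. They count bit operations on inputs of finite precision, and they rely on tables whose size contains a factor $\delta^{-1/K}$, for a parameter $K$ of our choice. When $\delta=1/\mathrm{poly}(n)$, this factor is an arbitrarily small power of $n$. When $\delta=1/\mathrm{poly}(N)$ is chosen in order to embed $N$ points, the cost of the tables is absorbed by the cost of sketching the points (Corollary 2.2). If $\delta$ is exponentially small and only a few tensors are sketched, the tables dominate and we claim no speedup. The sketch itself is linear on all of $\mathbb R^{n^q}$, and its guarantee holds for all real vectors.

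The term $\epsilon^{-1}L^q$ in [19] arises because a single coordinate can be unusually large in all $q$ factors at once. We work instead with blocks of $t\ge L$ coordinates. The norm of such a block exceeds its typical value by a large constant factor only with probability $e^{-t}$. We run a version of Pagh's convolution sketch [20] on blocks, in which scalar multiplication is replaced by a fully random bilinear map $\mathbb R^t\times\mathbb R^t\to\mathbb R^t$. Beforehand, a block version of the Ailon–Chazelle transform [3] spreads the input over the blocks. The main step of the analysis shows that this sketch loses only a constant factor, on inputs of any rank.

Evaluating the random bilinear map directly takes $t^3$ operations. Its arguments have only about $L$ coordinates, however, so it can be tabulated, and its cost then becomes nearly linear in $t$. Tabulation is the method of the Four Russians [4], and the related mailman algorithm [18] has been used for random projections. We pass to small primes before looking anything up, as Kedlaya and Umans [17] do for polynomial evaluation. Amortization over many points was used for $q=1$ in [5], by means of fast matrix multiplication. We take the tree that combines the $q$ factors, and the idea that its errors add like a random walk, from [1, 2]. Our maps for sparse factors adapt the constructions of Kane and Nelson [15].

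#### 1.1.2 A Lower Bound for All Sketches with Rank-One Rows

The lower bounds in [1, 6, 19] concern particular families of random matrices. Theorem 3.1 proves the bound $\Omega(\epsilon^{-1}L^q)$ for every distribution over matrices with rank-one rows. Hence no change to the random vectors in the sketch of [19], including the pseudo-random rotations suggested there, can remove this term.

### 1.2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. The symbol $\lesssim$ hides absolute constants, and $\tilde O(f)$ means $O(f\log^{O(1)}f)$. For a random scalar, vector or matrix, let $\|X\|_{L_p}=(\mathbf E\|X\|^p)^{1/p}$. If the entries of $X$ are partitioned into parts $X_\alpha$, Minkowski's inequality gives

$$\|X\|_{L_p}^2\le\sum_\alpha\|X_\alpha\|_{L_p}^2\qquad(p\ge2).\tag{1}$$

Time is measured in bit operations on a multitape Turing machine with random access. Moving a head to an adjacent cell costs one step, and jumping to an address costs the length of the address. Thus a lookup is charged for every bit of its key and of its answer. A $b$-bit integer has absolute value below $2^b$. Sparse vectors are given as lists of indices and values.

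Fix a block length $t\ge2$. A *sign matrix* has $t$ rows and independent entries uniform in $\{\pm t^{-1/2}\}$. For $P$ a power of two, we split a vector in $\mathbb R^{Pt}$ into $P$ blocks indexed by the group $\mathbb F_2^{\log_2P}$. The Walsh–Hadamard matrix is $H_{ri}=(-1)^{r\cdot i}$.

**Definition 1.1 (Accuracy).** *A random matrix $A$ is $(R,t)$-accurate if, for every unit vector $x$, the error $\xi=\|Ax\|^2-1$ satisfies*

$$|\mathbf E\xi|\le \frac{C_0}{Rt}\qquad\text{and}\qquad\|\xi\|_{L_p}\le C_0\sqrt{\frac p{Rt}}\quad\text{for }1\le p\le t.$$

*Here $C_0\ge1$ is a sufficiently large absolute constant.*

This is the strong JL moment property of [1, 2], with a small bias allowed. If $A$ is $(R,t)$-accurate, then so is $I\otimes A\otimes I$, because its error on a unit vector is a convex combination of errors of $A$ on unit vectors.

**Definition 1.2 (Flattening map).** *Let $U_i$, one for each of $P$ blocks, be Haar-distributed $t\times t$ orthogonal matrices. Let $\tilde U_i$ approximate $U_i$ with $O(\log(Pt))$ binary places, so that $\|\tilde U_i-U_i\|_{\rm op}\le1/(Pt)$. The pairs $(U_i,\tilde U_i)$ are independent. The flattening map $F$ on $\mathbb R^{Pt}$ is*

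$$(Fx)_r=P^{-1/2}\sum_iH_{ri}\tilde U_ix_i .$$

## 2 Main Theorem and its Proof

We construct the components of the sketch in Sections 2.1 and 2.2, bound their running times in Section 2.3, and assemble them in Section 2.4.

**Theorem 2.1.** *Let $n,q\ge2$, $0<\epsilon,\delta\le1/2$ and $L=\log_2(1/\delta)$. For each of the bounds (a), (b), (c) below there is an oblivious linear sketch $S:\mathbb R^{n^q}\to\mathbb R^m$ with $m=\Theta(\epsilon^{-2}L)$ such that every fixed $x\in\mathbb R^{n^q}$ satisfies*

$$\Pr\big[\|Sx\|^2=(1\pm\epsilon)\|x\|^2\big]\ge1-\delta .$$

*The sketch is a fixed scalar times an integer matrix $\hat S$. For any $K\ge1$, it can be sampled and preprocessed in expected time $\delta^{-1/K}\mathrm{poly}(n,q,m)$. Afterwards, given vectors $x^1,\dots,x^q$ with $b$-bit integer entries and $z$ non-zeros in total, $\hat S(x^1\otimes\cdots\otimes x^q)$ can be computed exactly in time*

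- *(a) $\tilde O\big(K^2b\,(qn+q^2m)\big)$;*
- *(b) $\tilde O\big(b\,(\sqrt q\,\epsilon^{-1}Lz+K^2q^2m)+z\log n\big)$;*
- *(c) $\tilde O\big(K^2b\,(\sqrt q\,\epsilon^{-1}z+q^2m)\log^2n\big)$.*

*In case (a) the preprocessing time is $\delta^{-1/K}L^{O(1)}\cdot\tilde O(qn+q^2m)$. All implied constants are absolute.*

With $K=\log_2(2+L)$, the factor $K^2$ is absorbed by $\tilde O$ and $\delta^{-1/K}=\delta^{-o(1)}$.

Real factors are handled by rescaling and rounding. For $0<\eta<1$, taking $b=O(\log(qz/\eta))$ changes each factor by relative error at most $\eta/(2q)$, and so changes their product $x$ by at most $\eta\|x\|$. The rounding error is a fixed vector to which the theorem applies. The computed sketch is therefore within $2\eta\|x\|$ of $Sx$ with probability at least $1-\delta$.

**Corollary 2.2.** *Consider $N\ge2$ tensor products, each given by $q$ factors of length $n$ with $b$-bit integer entries. An oblivious linear map into $m=\Theta(\epsilon^{-2}\log N)$ dimensions preserves all their squared distances up to $1\pm\epsilon$ with probability at least $1-1/N$. Sampling the map, preprocessing it and applying it to all the points take expected total time $N\cdot\tilde O(b(qn+q^2m))$.*

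*Proof.* Use case (a) with $\delta=N^{-3}$ and $K=6$, and take a union bound over pairs. For the preprocessing, $\delta^{-1/K}L^{O(1)}=\sqrt N(\log N)^{O(1)}=O(N)$. ∎

### 2.1 Sketching a Product of Two Vectors

Let $R$ be a power of two and $M=Rt$. Choose the following independently:

- two flattening maps $F,F'$ on $\mathbb R^M$;
- $t\times t$ sign matrices $G_i,G_i'$ for each of the $R$ blocks $i$;
- a $t\times t^2$ sign matrix $B_r$ for each of the $R$ blocks $r$.

For $u,v\in\mathbb R^M$ set

$$\hat u_r=\sum_iH_{ri}G_i(Fu)_i,\qquad \hat v_r=\sum_jH_{rj}G'_j(F'v)_j,\qquad \Phi(u\otimes v)_r=R^{-1/2}B_r(\hat u_r\otimes\hat v_r).$$

The result is bilinear in $u$ and $v$, so this defines a linear map $\Phi:\mathbb R^{M^2}\to\mathbb R^M$. The next proof uses two elementary lemmas from Appendix A.

**Theorem 2.3.** *The map $\Phi$ is $(R,t)$-accurate.*

*Proof.* View a unit input as an $M\times M$ matrix $X^0$. Let $X=FX^0F'^T$, with $t\times t$ blocks $X_{ij}$, and put

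$$X'_{ij}=X_{ij}G_j'^T,\qquad Y_r=\sum_{i,j}H_{ri}H_{rj}\,G_iX_{ij}G_j'^T .$$

We follow the squared norm through four stages:

$$Z_0=\|X\|^2,\quad Z_1=\sum_{i,j}\|X'_{ij}\|^2,\quad Z_2=\frac1R\sum_r\|Y_r\|^2,\quad Z_3=\frac1R\sum_r\|B_r\mathrm{vec}(Y_r)\|^2 .$$

The last of these is the squared norm of the output. By Lemma A.3, $|Z_0-1|\lesssim1/M$ always. It therefore suffices to show that each of $Z_1-Z_0$, $Z_2-Z_1$ and $Z_3-Z_2$ has mean zero and $L_p$ norm $O(\sqrt{p/M})$ for $1\le p\le t$.

Apply Lemma A.3 to $F$ conditionally on $F'$, and then to $F'$. This gives the first bound below, and Lemma A.2(ii) then gives the second:

$$\|X_{ij}\|_{L_{4t}}\lesssim1/R,\qquad\|X'_{ij}\|_{L_{4t}}\lesssim1/R.\tag{2}$$

*The difference $Z_1-Z_0$.* Let $A_j$ be the transpose of the $j$-th block column of $X$. Then $Z_1-Z_0=\sum_j(\|G'_jA_j\|^2-\|A_j\|^2)$. By (1) and (2), $\|A_j\|_{L_{4t}}\lesssim R^{-1/2}$, so Lemma A.2(iv) applies.

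*The difference $Z_3-Z_2$.* For fixed $r$, the block rows $[H_{ri}G_i]_i$ and $[H_{rj}G'_j]_j$ are $t\times M$ sign matrices, independent of each other and of $X$. Two applications of Lemma A.2(ii) give $\|Y_r\|_{L_{4t}}\lesssim1$. Now apply Lemma A.2(iv) to the matrices $B_r$ and the vectors $R^{-1/2}\mathrm{vec}(Y_r)$.

*The difference $Z_2-Z_1$.* Since $H_{ri}H_{rj}=H_{r,i+j}$, we have $Y_r=\sum_kH_{rk}\sum_iG_iX'_{i,i+k}$. By Parseval's identity,

$$Z_2=\sum_k\Big\|\sum_iG_iX'_{i,i+k}\Big\|^2=\|GW\|^2,$$

where $G=[G_i]_i$ is a $t\times M$ sign matrix and $W$ has blocks $W_{ik}=X'_{i,i+k}$. The matrix $W$ is independent of $G$, and $\|W\|^2=Z_1$. By Lemma A.2(i), the difference has mean zero and

$$\|Z_2-Z_1\|_{L_p}\lesssim\sqrt{p/t}\;\|WW^T\|_{L_{2t}}.\tag{3}$$

The block of $WW^T$ in position $(i,i+d)$ is

$$E_{i,d}=\sum_jX'_{ij}\,(X'_{i+d,j+d})^T .$$

For $d=0$, (2) gives $\|E_{i,0}\|_{L_{2t}}\le\sum_j\|X'_{ij}\|_{L_{4t}}^2\lesssim1/R$.

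For $d\ne0$, choose a set $J$ that contains exactly one element of every pair $\{j,j+d\}$. The terms with $j\in J$ sum to $\sum_{j\in J}X_{ij}G_j'^TC_j$, where $C_j=(X'_{i+d,j+d})^T$. Condition on $X$ and on the matrices $G'_l$ with $l\notin J$. This fixes every $C_j$ with $j\in J$. Lemma A.2(iii), followed by (1), the Cauchy–Schwarz inequality and (2), gives

$$\Big\|\sum_{j\in J}X_{ij}G_j'^TC_j\Big\|_{L_{2t}}\lesssim\Big(\sum_{j\in J}\|X_{ij}\|_{L_{4t}}^2\|C_j\|_{L_{4t}}^2\Big)^{1/2}\lesssim R^{-3/2}.$$

The same argument applies to the complement of $J$, so $\|E_{i,d}\|_{L_{2t}}\lesssim R^{-3/2}$. Summing over the blocks with (1),

$$\|WW^T\|_{L_{2t}}^2\lesssim R\cdot R^{-2}+R^2\cdot R^{-3}=2/R .$$

Substituting this into (3) completes the proof. ∎

### 2.2 Sketching the Factors

We use one map for dense vectors and two for sparse vectors. As before, $M=Rt$.

**The map $D:\mathbb R^d\to\mathbb R^M$.** Let $P$ be the least power of two that is at least $\max(R,d/t)$. Pad the input with zeros and apply a flattening map on $\mathbb R^{Pt}$. Split the result into $R$ groups of $P/R$ blocks, and multiply each group by its own independent sign matrix.

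**The map $T:\mathbb R^n\to\mathbb R^M$.** Assume that $R$ is a power of four. Stack $s=t\sqrt R$ independent CountSketch matrices with $\sqrt R$ rows each, and multiply by $s^{-1/2}$. In a CountSketch matrix, each column independently has one uniformly placed non-zero entry, which is a uniform sign. This is a sparse transform of [15].

**The map $T':\mathbb R^n\to\mathbb R^{Q^2t}$.** Let $\ell=\lceil\log_2n\rceil$, and let $Q\ge2$ be the least power of two with $Q^2\ge\ell R$. Assign to the indices $i\in[n]$ distinct polynomials $f_i\in\mathbb F_Q[y]$ of degree less than $\ell$, using the binary digits of $i-1$ as coefficients. For $a,c\in\mathbb F_Q$, define the bucket $I_{a,c}=\{i:f_i(a)=c\}$. The block of $T'x$ indexed by $(a,c)$ is $Q^{-1/2}G_{a,c}\,x|_{I_{a,c}}$, where the $G_{a,c}$ are independent sign matrices. This is a block form of the code-based construction of [15].

**Theorem 2.4.** *The maps $D$, $T$ and $T'$ are $(R,t)$-accurate.*

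*Proof.* Fix a unit vector $x$. For $D$, Lemma A.3 shows that flattening changes the squared norm by at most $3/M$, and that every group has $L_{4t}$ norm $O(R^{-1/2})$. The claim follows from Lemma A.2(iv).

For $T$ we follow [10]. Given the positions of the non-zeros, the error is a quadratic form in the signs with zero diagonal, so it has mean zero. Its matrix $A$ is block diagonal. Each row of $T$ contributes a block $(yy^T-\mathrm{diag}(y_i^2))/s$, where $y$ is the restriction of $x$ to the support of that row. Hence

$$\|A\|_{\rm op}\le1/s,\qquad\|A\|^2=s^{-2}\sum_{i\ne j}x_i^2x_j^2\,c_{ij},$$

where $c_{ij}$ counts the rows shared by columns $i$ and $j$. This count is binomial with mean $t$, so $\mathbf Ee^{c_{ij}}\le e^{2t}$ and $\|c_{ij}\|_{L_t}\lesssim t$. Thus $\|A\|_{L_{2t}}\lesssim\sqrt t/s$. For $p\le t$, Theorem A.1 bounds the $L_p$ norm of the error by $O(\sqrt{pt}/s+p/s)=O(\sqrt{p/M})$.

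For $T'$, every column has exactly $Qt$ non-zeros, each of absolute value $(Qt)^{-1/2}$. The same formulas therefore hold with $s=Qt$. Two of the polynomials agree in fewer than $\ell$ points, so $c_{ij}\le\ell t$. This gives $\|A\|^2\le\ell/(Q^2t)\le1/M$, and $p\|A\|_{\rm op}\le p/(Qt)\le\sqrt{p/M}$ for $p\le t$. Theorem A.1 again gives the claim. ∎

### 2.3 Optimizing Our Running Time

Each of the four maps is a fixed scalar times an integer matrix. The algorithms apply the integer matrices. The following theorem is proved in Appendix B.

**Theorem 2.5.** *Let $1\le h\le t$ be an integer and $\kappa=\lceil t/h\rceil$. The maps can be applied exactly to $b$-bit integer inputs within the following bounds.*

| Map and input | Time | Expected time to sample and preprocess |
|---|---|---|
| $\Phi$ on $u\otimes v$ | $\tilde O(\kappa^2bM)$ | $4^ht^{O(1)}\cdot\tilde O(M)$ |
| $D$ on a vector of length $d$ | $\tilde O(\kappa^2b(d+M))$ | $4^ht^{O(1)}\cdot\tilde O(d+M)$ |
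| $T$ on $z$ non-zeros | $\tilde O(b(t\sqrt R\,z+M)+z\log n)$ | $\mathrm{poly}(n,M)$ |
| $T'$ on $z$ non-zeros | $\tilde O(\kappa b(\sqrt R\,z+M)\log^2n)$ | $2^h\,\mathrm{poly}(n,M)$ |

### 2.4 Proof of Theorem 2.1

*Proof.* Let $t=\lceil\log_2(8q/\delta)\rceil$. Let $R$ be the least power of four above $Cq/\epsilon^2$, for a large absolute constant $C$, and put $M=Rt$. Take a balanced binary tree with $q$ leaves. At each leaf place a map $\mathbb R^n\to\mathbb R^M$, namely $D$ in case (a), $T$ in case (b), and $T'$ followed by $D$ in case (c). At each internal node, apply $\Phi$ to the tensor product of the outputs of its two children.

After the root, apply one more map $D$, this time with block length $t_0=\lceil L\rceil+1$ and $R_0$ blocks, where $R_0$ is the least power of two above $C/\epsilon^2$. All the maps are independent. The output is multilinear in the factors, so it defines a linear map $S$ on $\mathbb R^{n^q}$. It has $m=R_0t_0=\Theta(\epsilon^{-2}L)$ rows, and $M=O(qm\log q)$.

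*Distortion.* Order the maps in the tree so that children precede parents. The tree is then a product of $\nu\le3q$ independent matrices of the form $I\otimes A\otimes I$. Each is $(R,t)$-accurate, by Theorems 2.3 and 2.4. By Lemma A.4, the tree preserves the squared norm up to $1\pm\epsilon/3$, except with probability $(3q+2)e^{-t}\le\delta/2$.

Condition on the output of the tree. By Markov's inequality for the $t_0$-th moment, the last map has relative error at most $2C_0/\sqrt{R_0}\le\epsilon/3$, except with probability $2^{-t_0}\le\delta/2$. The two bounds together give the stated guarantee.

*Preprocessing.* Use Theorem 2.5 with $h=\lceil L/(2K)\rceil$, which is at most both $t$ and $t_0$. Then $4^h\le4\delta^{-1/K}$, and $\kappa=O(K\log q)$ for both block lengths. Summing over the $O(q)$ maps gives the preprocessing bounds.

*Running time.* We first bound the lengths of the integers. A map $D$ on $\mathbb R^d$ adds $O(\log(d+M))$ bits, and $T$ and $T'$ add $O(\log(2+z))$ bits. The entries produced by $\Phi$ have at most as many bits as those of its two inputs together, plus $O(\log M)$. Hence a node above $j$ leaves handles integers of $O(j(b+\lambda))$ bits, where $\lambda$ is logarithmic in the time bound being proved.

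Each of the $O(\log q)$ levels of internal nodes therefore costs $K^2qbM$, up to logarithmic factors, and so does the last map. This accounts for the term $K^2bq^2m$ in all three cases. The remaining terms are the costs of the leaves, given by Theorem 2.5 with $\sqrt R=O(\sqrt q/\epsilon)$. In case (c), the map $D$ at a leaf has input dimension $Q^2t=O(M\log n)$, so its cost is also within the bound.

We store the data for $T$ and $T'$ on a tape of their own. Combining the maps then lengthens addresses only by logarithmic terms, which $\tilde O$ absorbs. ∎

## 3 Lower Bound for Sketches with Rank-One Rows

The sketches of [16, 19] and the Kronecker fast Johnson–Lindenstrauss transform [6] have rows of the form $a^1\otimes\cdots\otimes a^q$. This property alone forces the term $\epsilon^{-1}L^q$. The proof is in Appendix C.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for $0<\epsilon\le1/10$, $L\ge Cq$ and $n\ge Cq^2\epsilon^{-2}L$. Let $S$ be any random real $m\times n^q$ matrix such that $\Pr[\|Sx\|^2=(1\pm\epsilon)\|x\|^2]\ge1-\delta$ for every tensor product $x$. If the rows of $S$ are always tensor products, then*

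$$m\ge\frac1{6\epsilon}\Big(\frac{\ln(1/\delta)}{4q}\Big)^q .$$

The rows may depend on each other in any way. For $q=2$, a method that first computes an accurate sketch with rank-one rows and then compresses it must therefore form $\Omega(\epsilon^{-1}L^2)$ intermediate coordinates. Our sketch avoids this because its rows are not tensor products, and one lookup does the work of $h^2$ scalar products.

## 4 Conclusion

A tensor product of constant order can be sketched to the optimal dimension in time nearly linear in the lengths of its factors and of the output, after a preprocessing step whose cost is negligible when a point set is embedded. We leave open whether an arithmetic circuit without tables can achieve this running time. We also leave open whether the cost per non-zero in Theorem 2.1(c) can be made polylogarithmic in $1/\epsilon$.

## A Additional Lemmas from Section 2

### A.1 Preliminaries

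**Theorem A.1 (Hanson–Wright; see [10, 22]).** *If $\sigma$ is a vector of independent uniform signs and $A$ is a fixed square matrix, then for all $p\ge1$,*

$$\|\sigma^TA\sigma-\mathrm{tr}A\|_{L_p}\lesssim\sqrt p\,\|A\|+p\,\|A\|_{\rm op}.$$

### A.2 Lemmas

**Lemma A.2.** *Let $G_j$ be independent sign matrices. In (i)–(iii), let $A_j,C_j$ be fixed matrices of compatible sizes and let $1\le p\le4t$.*

*(i) The sum $\Delta=\sum_j(\|G_jA_j\|^2-\|A_j\|^2)$ has mean zero, and $\|\Delta\|_{L_p}\lesssim\sqrt{p/t}\,\big(\sum_j\|A_jA_j^T\|^2\big)^{1/2}$.*

*(ii) $\|G_1A_1\|_{L_p}\lesssim\|A_1\|$.*

*(iii) $\|\sum_jA_jG_j^TC_j\|_{L_p}\lesssim\big(\sum_j\|A_j\|^2\|C_j\|^2\big)^{1/2}$.*

*(iv) Suppose instead that the family $(A_1,\dots,A_R)$ is random and independent of the $G_j$, with $\|A_j\|_{L_{4t}}\lesssim R^{-1/2}$ for all $j$. Then $\mathbf E\Delta=0$ and $\|\Delta\|_{L_p}\lesssim\sqrt{p/(Rt)}$ for $1\le p\le t$.*

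*Proof.* (i) The sum $\sum_j\|G_jA_j\|^2$ is a quadratic form in the signs. Its matrix is block diagonal, with $t$ copies of each $A_jA_j^T/t$. Put $V=(\sum_j\|A_jA_j^T\|^2)^{1/2}$. The matrix has trace $\sum_j\|A_j\|^2$, Frobenius norm $V/\sqrt t$ and operator norm at most $V/t$. Apply Theorem A.1 and use $p/t\le2\sqrt{p/t}$.

(ii) By (i), the $L_p$ norm of $\|G_1A_1\|^2$ is $O(\|A_1\|^2)$.

(iii) The squared norm of the sum is a positive semidefinite quadratic form in the signs, with trace $\mu=t^{-1}\sum_j\|A_j\|^2\|C_j\|^2$. The Frobenius and operator norms of its matrix are at most $\mu$. By Theorem A.1, its $L_p$ norm is $O(p\mu)=O(t\mu)$.

(iv) Apply (i) conditionally on the $A_j$. Since $\|A_jA_j^T\|\le\|A_j\|^2$, we have $\|V\|_{L_{2t}}^2\le\sum_j\|A_j\|_{L_{4t}}^4\lesssim1/R$. ∎

**Lemma A.3.** *Let $F$ be a flattening map on $\mathbb R^{Pt}$ and let $X$ be a fixed matrix with $Pt$ rows. Then $\big|\|FX\|^2-\|X\|^2\big|\le3\|X\|^2/(Pt)$ always. For every set $J$ of blocks, the corresponding rows of $FX$ satisfy*

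$$\|(FX)_J\|_{L_{4t}}\lesssim\sqrt{|J|/P}\,\|X\|.$$

*Proof.* Let $F^\circ$ be defined like $F$, with $U_i$ in place of $\tilde U_i$. It is orthogonal and $\|F-F^\circ\|_{\rm op}\le1/(Pt)$, which proves the first claim.

By (1), it suffices to prove the second claim for one column $x$ and one block $r$. The vector $\sqrt P(F^\circ x)_r$ has the distribution of $\sum_i\|x_i\|\theta_i$, where $\theta_i=g_i/\|g_i\|$ and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^t$. The conditional expectation of $g_i$ given all the directions is $\theta_i\,\mathbf E\|g_1\|$. By Jensen's inequality,

$$\Big\|\sum_i\|x_i\|\theta_i\Big\|_{L_{4t}}\le\frac{\big\|\sum_i\|x_i\|g_i\big\|_{L_{4t}}}{\mathbf E\|g_1\|}=\|x\|\,\frac{\|g_1\|_{L_{4t}}}{\mathbf E\|g_1\|}\lesssim\|x\|,$$

since both Gaussian moments are $\Theta(\sqrt t)$. Replacing $F^\circ$ by $F$ changes the block by at most $\|x\|/(Pt)$. ∎

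The next lemma is a version of the product lemma of [1, 2] that allows for bias.

**Lemma A.4.** *Let $A_1,\dots,A_\nu$ be independent $(R,t)$-accurate matrices, where $\nu\le e^t$ and $\nu/R$ is at most a sufficiently small absolute constant. For every unit vector $x$, with probability at least $1-(\nu+2)e^{-t}$,*

$$\big|\|A_\nu\cdots A_1x\|^2-1\big|\lesssim\sqrt{\nu/R}.$$

*Proof.* Let $x_j=A_j\cdots A_1x$ and $\xi_j=\|x_j\|^2/\|x_{j-1}\|^2-1$, with $\xi_j=0$ if $x_{j-1}=0$. Put $\sigma=C_0/\sqrt{Rt}$ and $\rho=\sigma\sqrt{\nu t}=C_0\sqrt{\nu/R}$. We may assume that $\rho\le1/(2e)$. Let $\bar\xi_j=\xi_j$ if $|\xi_j|\le e\sigma\sqrt t$, and $\bar\xi_j=0$ otherwise.

Condition on $A_1,\dots,A_{j-1}$, and let $\mu_j$ be the conditional mean of $\bar\xi_j$. Markov's inequality gives $\Pr[\bar\xi_j\ne\xi_j]\le e^{-t}$. The Cauchy–Schwarz inequality then gives $|\mu_j|\le\sigma^2+\sqrt2\,\sigma e^{-t/2}$. Since $\nu\le e^t$, it follows that $\sum_j|\mu_j|\le\nu\sigma^2+\sigma\sqrt{2\nu}\le2\rho$.

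Under the same conditioning, $\|\bar\xi_j\|_{L_p}\le e\sigma\sqrt p$ for every $p\ge1$. This follows from accuracy when $p\le t$, and from the truncation when $p>t$. Hence $\bar\xi_j-\mu_j$ has conditional moment generating function at most $\exp(O(\lambda^2\sigma^2))$ at every $\lambda\in\mathbb R$. The Chernoff bound for martingales gives $|\sum_j(\bar\xi_j-\mu_j)|\lesssim\rho$, except with probability $2e^{-t}$.

Suppose that this bound holds and that $\bar\xi_j=\xi_j$ for all $j$. Then $|\xi_j|\le1/2$ and $\sum_j\xi_j^2\le e^2\rho^2$. Therefore $\big|\ln\|x_\nu\|^2\big|\le|\sum_j\xi_j|+\sum_j\xi_j^2\lesssim\rho$. ∎

## B Proof of Theorem 2.5

We use three standard routines, each of which runs in nearly linear time in the total bit length of its data: sorting, reducing an integer modulo a list of primes, and Chinese remaindering [12, Chapter 10]. Sorting takes care of all rearrangements of arrays.

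**Lemma B.1.** *Let $\Lambda:\mathbb Z^d\times\mathbb Z^{d'}\to\mathbb Z^t$ be bilinear with $b$-bit coefficients, where $d,d'\le t$. Suppose that $\Lambda$ can be evaluated on vectors with entries in $\{0,1\}$ in time $\tau\ge t$. Then it can be evaluated on vectors with $b$-bit entries in time $\tilde O(b\tau)$.*

*Proof.* The output entries have absolute value less than $t^22^{3b}$. Take the first few primes, until their product exceeds twice this bound. With $b'=b+\log t$, there are $O(b')$ of them, each has $O(\log b')$ bits, and a sieve finds them in time $\tilde O(b')$.

Reduce the inputs $u,v$ modulo all these primes. For each prime $\pi$, write the residues in binary as $u\equiv\sum_i2^iu^{(i)}$ and $v\equiv\sum_j2^jv^{(j)}$, where $u^{(i)},v^{(j)}$ have entries in $\{0,1\}$. Then

$$\Lambda(u,v)\equiv\sum_{i,j}2^{i+j}\Lambda(u^{(i)},v^{(j)})\pmod\pi .$$

This takes $O(\log^2b')$ evaluations for each prime, and each evaluation returns at most $\tau$ bits. Finally, recover each of the $t$ output entries by Chinese remaindering. ∎

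The lemma also covers linear maps, by taking $d'=1$ and $v=1$.

**The maps $\Phi$ and $D$.** After the scalars are removed, $\Phi$ consists of $O(R)$ linear or bilinear maps on vectors of length $t$, together with $O(M\log R)$ additions and subtractions for the Walsh–Hadamard transforms. The coefficients of these small maps have $O(\log M)$ bits. Similarly, once its sign matrices are cut into $t\times t$ pieces, $D$ consists of $2P$ small linear maps with $O(\log(Pt))$-bit coefficients and $O(Pt\log(2P))$ additions and subtractions. Here $Pt\le2(d+M)$.

Split each argument of a small map into $\kappa$ chunks of at most $h$ coordinates. For each pair of chunks, tabulate the value of the map on all pairs of $\{0,1\}$-vectors supported on those chunks. This gives at most $\kappa^2\le t^2$ tables, each with at most $4^h$ entries of $t$ integers. Pad the entries to a common length that is a power of two, so that addresses are formed by concatenation. An address has $2h\le2t$ bits plus a logarithmic number of further bits.

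By bilinearity, the value of the map on any two $\{0,1\}$-vectors is a sum of at most $\kappa^2$ table entries. Lemma B.1 therefore applies with $\tau=\kappa^2t$, up to logarithmic factors. Summing over the small maps gives the stated running times, and filling in the tables directly gives the stated preprocessing times.

To sample $\tilde U_i$, apply Gram–Schmidt orthogonalization to a Gaussian matrix, generating its digits on demand until the result is known to the required accuracy. The work is polynomial in $t$, $\log P$, and the logarithms of the norms of the Gaussian matrix and its inverse. These logarithms have exponentially decaying upper tails beyond $O(\log t)$, so the expected time is $\mathrm{poly}(t,\log P)$.

**The map $T$.** Store each column contiguously as a list of $s=t\sqrt R$ positions and signs. Each non-zero of the input requires one jump to its column, at cost $O(\log(nM))$, and $s$ additions. Initializing and writing the output account for the term $bM$.

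**The map $T'$.** For each non-zero index $i$ and each $a\in\mathbb F_Q$, compute $f_i(a)$, and sort the resulting records into their buckets. This takes time $\tilde O(Qz(b+\ell))$. Split the non-zeros in each bucket into groups of at most $w=\lceil h/(\ell+1)\rceil$. There are at most $Q^2+Qz/w$ groups.

Each bucket has a table indexed by lists of $w$ symbols, where a symbol is either an index or a blank. The table stores the sum of the listed columns of $\sqrt t\,G_{a,c}$. A key has $w(\ell+1)\le h+\ell+1$ bits, so all these tables can be built in time $2^h\mathrm{poly}(n,M)$.

For a given group, one lookup multiplies its columns by any $\{0,1\}$-vector: we blank out the indices at which the vector is zero. By Lemma B.1, the contribution of the group can be computed in time $b(t+\ell)$, up to logarithmic factors. Since $Q^2\le4\ell R$ and $(t+\ell)/w\le t(\ell+1)/h+\ell=O(\kappa\ell)$,

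$$(Q^2+Qz/w)\,b(t+\ell)=O\big(b\,\ell^2M+\kappa b\,\ell^{3/2}\sqrt R\,z\big).$$

This proves the last line of the theorem. ∎

## C Proof of Theorem 3.1

As in [14], we test the sketch on a rotation-invariant random input. Let $g=(g^1,\dots,g^q)$ consist of independent standard Gaussian vectors in $\mathbb R^n$, and define

$$f(g)=n^{-q}\|S(g^1\otimes\cdots\otimes g^q)\|^2 .$$

By the assumptions on $n$ and $L$, the chi-squared tail bound and a union bound give $n^{-q}\prod_j\|g^j\|^2=1\pm\epsilon$, except with probability $\delta$. Thus $|f(g)-1|\le3\epsilon$, except with probability $2\delta$ over $S$ and $g$. Fix a value of $S$ for which the set $\mathcal B=\{g:|f(g)-1|>3\epsilon\}$ has Gaussian measure at most $2\delta$. Then

$$n^{-q}\|S\|^2=\mathbf Ef(g)\ge(1-3\epsilon)(1-2\delta)\ge1/2.\tag{4}$$

Let $v^1\otimes\cdots\otimes v^q$, with unit factors, be the direction of a longest row of $S$. That row has squared norm at least $\|S\|^2/m$. By (4),

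$$f(v^1,\dots,v^q)\ge\frac1{2m}.\tag{5}$$

For a fixed shift $w$, the density of $g+w$ with respect to the law of $g$ has second moment $e^{\|w\|^2}$. The Cauchy–Schwarz inequality therefore gives

$$\Pr[g+w\in\mathcal B]\le\sqrt{2\delta}\,e^{\|w\|^2/2}.$$

Put $\lambda^2=\ln(1/\delta)/(2q)$, and consider the $3^q$ shifts $w_\theta=\lambda(\theta_1v^1,\dots,\theta_qv^q)$ with $\theta\in\{-1,0,1\}^q$. For each of them the probability above is at most $\sqrt2\,\delta^{1/4}$. Since $L\ge Cq$, these probabilities sum to less than one. Hence there is a $g$ such that $|f(g+w_\theta)-1|\le3\epsilon$ for all $\theta$.

The function $f$ is a quadratic form in each of its $q$ arguments separately. Every quadratic form $\phi$ satisfies

$$\phi(y+\lambda v)-2\phi(y)+\phi(y-\lambda v)=2\lambda^2\phi(v).$$

Apply this identity in each argument. With $c_{\pm1}=1$ and $c_0=-2$, we obtain

$$(2\lambda^2)^qf(v^1,\dots,v^q)=\sum_\theta\Big(\prod_jc_{\theta_j}\Big)f(g+w_\theta)\le4^q\cdot3\epsilon .$$

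The inequality holds because the coefficients sum to zero and their absolute values sum to $4^q$. Together with (5), this gives $m\ge(6\epsilon)^{-1}\big(\ln(1/\delta)/(4q)\big)^q$. ∎
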